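\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}

\title{A Sharp Average-Case Threshold and Improved Zero-Error Bounds for Group Testing with Runlength Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Non-Adaptive Group Testing (NAGT) with $n$ items and $k$ defectives when consecutive $1$'s in a column of the test matrix must have at least $d\le n$ $0$'s between them. Agarwal, Milenkovic, Pattabiraman and Ribeiro determined the optimal number of tests up to logarithmic factors. In the average-case setting we show that it lies between $(1-o(1))T-d$ and $(1+o(1))T+d$ for an explicit $T=T(n,k,d)$, provided that $k+d\to\infty$ and $T=o(n)$. Under these assumptions this gives the order for every $d$, and the exact leading constant for $d\le kn^{o(1)}$. In the zero-error setting we show that the least number of rows of a $k$-disjunct matrix is $kd\ln n/(\ln d-\ln\ln d+O(1))+O(kd)$, provided that $d$ is large and at least $\min\{k^2\ln^3d,\,k\ln n\}$. We also improve the best known leading constant for $d=\Theta(k)\to\infty$, and we prove that runlength and column weight constraints on disjunct matrices are equivalent up to absolute constants. The classical $\log k$ gap for disjunct matrices with $d=O(k)$ remains open.
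\end{abstract}

\section{Introduction}\label{sec:intro}

In group testing, which goes back to Dorfman~\cite{Dor43}, one looks for $k$ defective items among $n$ by testing pools of items. A test is positive exactly when its pool contains a defective. In Non-Adaptive Group Testing (NAGT) all pools are fixed in advance, and the aim is to use few of them; see~\cite{AJS19} for a survey.

Topological DNA storage~\cite{Tab20} writes data as nicks on DNA strands, and nicks on one strand can be read reliably only if they are far apart. This led Agarwal, Milenkovic, Pattabiraman and Ribeiro~\cite{AMPR20} to study NAGT in which an item that enters a test must stay out of the next $d$ tests. Their main result is that $O((d+k)k\log(n/k))$ tests suffice for zero error, and that $O((d+k)\log(n/k))$ tests suffice for vanishing error when $k\le n^{1-\Omega(1)}$. Their lower bounds are smaller by factors of order $\log(dk)$ and, for $d\geq 2k$, $\log(d/k)$. We close the second gap, and for large $d$ also the first, and we identify the leading constants in wide ranges of the parameters.

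\subsection{Problem Setting and Basic Definitions}

Throughout, $1\le k<n$ and $0\le d\le n$. A test matrix is a binary $t\times n$ matrix whose rows are tests and whose columns are items. The \emph{outcome} of a set of items is the bitwise OR of their columns. The matrix is \emph{$d$-runlength} if any two $1$'s in a column have at least $d$ $0$'s between them.

\subsubsection{The zero-error setting}
A matrix is \emph{$k$-disjunct} if no column has its support covered by the supports of at most $k$ other columns. We write $D(n,k,d)$ for the least number of rows of a $d$-runlength $k$-disjunct matrix with $n$ columns. As in~\cite{AMPR20}, this is the quantity we study. The least number of tests that distinguishes all sets of at most $k$ items lies between $D(n,k-1,d)$ and $D(n,k,d)$ for $k\geq 2$.

\subsubsection{The average-case setting}
Here the defective set $\cS$ is a uniformly random $k$-subset of the items. A \emph{$d$-runlength scheme} consists of a $d$-runlength matrix, possibly random but independent of $\cS$, and a decoder that sees the matrix and the outcome of $\cS$. The scheme \emph{succeeds} if the decoder returns $\cS$.

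\subsection{Related Work}

The zero-error construction of~\cite{AMPR20} was improved by Della Fiore, Dalai and Vaccaro~\cite{DDV22}, and a polynomial-time randomized construction was given by Dalai, Della Fiore, Rescigno and Vaccaro~\cite{DDRV25}. For $k\to\infty$, \cite[Theorem II.13]{DDV22} yields
\begin{equation}\label{eq:DDV}
D(n,k,d)\le(1+o(1))\,k^2\ln(en/k)\cdot\min_{x>0}\frac{1/x+d/k}{-\ln(1-e^{-x})}.
\end{equation}
Although the explicit corollaries in these papers have a term of order $dk\log n$, optimizing~\eqref{eq:DDV} already saves a factor $\log(d/k)$ for $d\gg k$. We do not claim that saving as new. Neither paper improves the lower bounds of~\cite{AMPR20} or treats the average case. Without constraints, and for large $n$, the optimal number of rows is only known to lie between $\Omega(k^2\log n/\log k)$ and $O(k^2\log n)$~\cite{DR82}. Disjunct matrices with low column weight, including those from the Kautz--Singleton construction~\cite{KS64}, are studied in~\cite{IKO}.

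In the average case, the unconstrained threshold was found by Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL1,CGHL2} for $k=n^\theta$, and extended to general $k$ in~\cite{BPS}. For column weights $o(\log n)$, bounds were given in~\cite{GGJZ}. Gebhard et al.~\cite{Geb} made them tight or nearly tight for weights at most $(\log n)^{1-\Omega(1)}$, and our threshold has the same shape as theirs when $d/k$ is large enough to force such weights. These results do not reach weights of order $\log n$. That is the range $d=\Theta(k)$, where the runlength constraint starts to cost tests.

\subsection{Our Contributions}

Let $h(x)=-x\ln x-(1-x)\ln(1-x)$, and put
\[
\phi(x)=-x\ln(1-e^{-x}),\qquad \psi(x)=h(e^{-x}),\qquad \nu=\min\{k/d,\ \ln2\},
\]
with $\phi(0)=0$, and $\nu=\ln 2$ if $d=0$. Our average-case threshold is
\begin{equation}\label{eq:T}
T=\max\left\{\frac{k\ln(n/k)}{\psi(\nu)},\ \frac{k\ln k}{\phi(\nu)}\right\}.
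\end{equation}

\begin{itemize}
\item \emph{The average-case threshold (Theorems~\ref{thm:avgub} and~\ref{thm:avglb}).} Suppose that $k+d\to\infty$ and $T=o(n)$, and fix $\eps>0$. With $(1+\eps)T+d$ tests one can succeed with probability $1-o(1)$. With at most $(1-\eps)T-d$ tests, every scheme succeeds with probability $o(1)$. The optimum is always within a factor $2+o(1)$ of $T$, and it is $(1+o(1))T$ if $d\le kn^{o(1)}$. In particular, for $k\to\infty$ the constraint is asymptotically free if and only if $d\le(1+o(1))k/\ln2$. Our decoder uses exhaustive search.

\item \emph{Sharp zero-error bounds for large $d$ (Theorems~\ref{thm:ag} and~\ref{thm:zelb}).} If $d$ exceeds an absolute constant and $d\ge\min\{k^2\ln^3d,\,k\ln n\}$, then
\begin{equation}\label{eq:zesharp}
D(n,k,d)=\frac{kd\ln n}{\ln d-\ln\ln d+O(1)}+O(kd),
\end{equation}
with absolute implied constants. The term $\ln\ln d$ disappears if only the induced weight constraint is imposed (Section~\ref{sec:weight}).

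\item \emph{A better zero-error construction for $d=\Theta(k)$ (Theorem~\ref{thm:zeub}).} For $k\to\infty$, the sum $1/x+d/k$ in~\eqref{eq:DDV} can be replaced by $\max\{1/x,d/k\}$. At $d=k/\ln2$ this lowers the constant from about $3.52$ to $1/\ln^22\approx2.08$, which is its value at $d=0$.

\item \emph{Runlength versus weight (Theorem~\ref{thm:equiv}).} For all $n,k,d$, the number $D(n,k,d)$ is determined up to absolute constants by the weight-constrained problem. We do not close the classical $\log k$ gap for $d=O(k)$, but this shows that any remaining gap in the order of $D$ is a gap for weight-constrained disjunct matrices.
\end{itemize}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\rho=1-e^{-\nu}$. Unless stated otherwise, $k$ and $d$ are functions of $n\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$. The Harris, Efron--Stein and bounded differences inequalities can be found in~\cite{BLM}. We need the following properties of $\phi$ and $\psi$.

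\begin{lem}\label{lem:calc}
(i) The function $\Phi(x)=\phi(\min\{x,\ln2\})$ is concave and nondecreasing on $[0,\infty)$, and $\phi\le\Phi$.
(ii) For $x>0$ and $\alpha\in[0,1]$ we have $e^{-(1-\alpha)x}\psi(\alpha x)\ge\alpha\psi(x)$.
(iii) As $x\to0$ we have $\phi(x)\sim\psi(x)\sim x\ln(1/x)$.
\end{lem}
\begin{proof}
The sign of $\phi''(x)$ is that of $x-2(1-e^{-x})$. It changes once, from negative to positive, at a point beyond $\ln2$. Since $\phi'(\ln2)=0$ and $\phi'(x)\to0$ as $x\to\infty$, this gives (i). For (ii), the function $g(x)=e^x\psi(x)$ has $g(0)=0$ and $g''(x)=e^x(\ln(1+y)-y)<0$, where $y=1/(e^x-1)$. Hence $g(\alpha x)\ge\alpha g(x)$. Part (iii) is immediate.
\end{proof}

In asymptotic proofs we may pass to subsequences, so we assume that $\nu\to\nu_0\in[0,\ln2]$. If $k+d\to\infty$, there are two cases. If $\nu_0>0$, then $d=O(k)$, $k\to\infty$ and $T=\Theta(k\ln n)$. If $\nu_0=0$, then
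\begin{equation}\label{eq:Tsmall}
T\sim \frac{d\,\max\{\ln k,\ \ln(n/k)\}}{\ln(d/k)}.
\end{equation}
In both cases $d\le(1+o(1))T$, and $d=o(T)$ exactly when $d\le kn^{o(1)}$. Also, $T=o(n)$ implies $k=o(n)$.

\section{Constructions of Runlength-Constrained Schemes}\label{sec:const}

Our matrices are made of \emph{blocks} of $q$ consecutive rows, and a column has at most one $1$ in each block. The usual way to meet the constraint is to put $d$ zero rows between blocks~\cite{DDV22}. For $d=\Theta(k)$ this loses a constant factor. We instead fill the gaps with blocks used by other items. Fix an integer $m\ge2$ and let
\begin{equation}\label{eq:q}
q=\left\lceil\frac{k}{(m-1)\nu}\right\rceil,\qquad\text{so that}\qquad(m-1)q\ge d.
\end{equation}
A \emph{round} is a sequence of $m$ blocks. An item in \emph{phase} $c\in[m]$ uses only the $c$-th block of each round. As long as it keeps its phase, its $1$'s are separated by at least $(m-1)q\ge d$ zeros.

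\subsection{The Zero-Error Setting}

In the worst case all defectives could share a phase, so we let the phases change from time to time.

\begin{thm}\label{thm:zeub}
If $k\to\infty$, then $D(n,k,d)\le(1+o(1))\,k^2\ln(en/k)/\phi(\nu)$.
\end{thm}
\begin{proof}
Fix $\eps>0$ and $m\geq 2$. A \emph{frame} consists of $m$ rounds followed by $d$ zero rows, so it has at most $m(m+1)q$ rows. We use
\[
s=\left\lceil\frac{(1+\eps)k\ln(en/k)}{m\ln(1/\rho)}\right\rceil
\]
frames. In each frame, every item draws a uniform phase and then puts a $1$ in a uniform row of each of the $m$ blocks of that phase. All choices are independent. The resulting matrix is $d$-runlength.

Fix a column and $k$ others. In a given frame, a number $J\sim\mathsf{Bin}(k,1/m)$ of the others share its phase. They cover it within that frame with probability
\[
\pi=\E\big[(1-(1-1/q)^J)^m\big].
\]
If $\nu_0>0$, then $q\to\infty$ and $J/q\to(1-1/m)\nu_0$ in probability, so $\pi\le\rho^m$ for large $n$. If $\nu_0=0$, then $\pi\le(k/q)^m\le(m\nu)^m=\rho^{m(1-o(1))}$. Since $\ln n=o(k\ln(en/k))$, the matrix fails to be $k$-disjunct with probability at most $n(en/k)^k\pi^s=o(1)$.

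From $d\le n$ we get $\rho\ge k/(en)$, so $s\ge k/m\to\infty$. Also $q\to\infty$. The roundings are therefore negligible, and the number of rows is at most
\[
sm(m+1)q=(1+\eps+o(1))\,\frac{m+1}{m-1}\cdot\frac{k^2\ln(en/k)}{\nu\ln(1/\rho)}.
\]
As $\nu\ln(1/\rho)=\phi(\nu)$, it remains to let $\eps\to0$ and $m\to\infty$.
\end{proof}

For $d\gg k$ this bound has $\ln(d/k)$ in the denominator. To replace it by $\ln d$, we use the Kautz--Singleton construction~\cite{KS64} with algebraic geometry codes, a combination that appears for instance in~\cite{Che}. We rely on two known facts~\cite{TVZ,Cou}.
\begin{itemize}
\item For distinct primes $p,\ell\ge5$, the modular curve $X_0(\ell)$ has genus at most $(\ell+1)/12$ and at least $(p-1)(\ell+1)/12$ rational points over $\mathbb F_{p^2}$.
\item Let a curve over $\mathbb F_q$ have genus $g$ and at least $w$ rational points, and let $\kappa\geq1$ satisfy $\kappa-1+g<w$. Then there is a code of length $w$ over $\mathbb F_q$ with at least $q^\kappa$ words, any two of which agree in at most $\kappa-1+g$ positions.
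\end{itemize}
It follows that for every $w$ there is a curve over $\mathbb F_{p^2}$ with at least $w$ rational points and genus
\begin{equation}\label{eq:genus}
g\le 3w/(p-1),\qquad\text{with } g=0\text{ if }w\le p^2.
\end{equation}
Indeed, for $w\le p^2$ we take the projective line. Otherwise we take $X_0(\ell)$ for a prime $\ell\in(x,2x]$, where $x=12w/(p-1)>p$.

\begin{thm}\label{thm:ag}
There are absolute constants $c$ and $d_0$ such that, if $d\ge d_0$ and $d\ge\min\{k^2\ln^3d,\,k\ln n\}$, then
\[
D(n,k,d)\le\frac{kd\ln n}{\ln d-\ln\ln d-c}+ckd.
\]
\end{thm}
\begin{proof}
Choose a prime $p$ such that $q=p^2$ lies in $[4d/\ln d,\,16d/\ln d]$, and let $\kappa=\lceil\ln n/\ln q\rceil$. If $d\ge k\ln n$, put $w=k\kappa$. Since $n\geq d$, we have $w\le d/\ln q+d/\ln d\le q$, so $g=0$ in~\eqref{eq:genus}. Otherwise $d\ge k^2\ln^3d$, which gives $p\ge2k\ln d$ and $\sigma:=3k/(p-1)\le2/\ln d$. In this case put $w=\lceil k\kappa/(1-\sigma)\rceil$, and note that $kg\le\sigma w$. In both cases
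\[
k(\kappa-1+g)<w\qquad\text{and}\qquad w\le\Big(1+O\Big(\frac1{\ln d}\Big)\Big)\frac{k\ln n}{\ln q}+O(k).
\]
Take $n$ words of the corresponding code, and replace each symbol by its indicator vector of length $q$ followed by $d$ zeros. The columns so obtained are $d$-runlength and have weight $w$. Any $k$ of them cover fewer than $w$ of the $1$'s of another, so the matrix is $k$-disjunct. It has $w(q+d)=(1+O(1/\ln d))wd$ rows, and $\ln q=\ln d-\ln\ln d+O(1)$.
\end{proof}

\subsection{Average-Case Setting}

A \emph{random block design} on $N$ items has $w$ blocks of $q$ rows. Every item joins one uniform row in each block, with all choices independent. We analyze it by treating competitors close to and far from the defective set separately, as was done for other designs in~\cite{SC16,CGHL1}.

\begin{lem}\label{lem:block}
Let $N\to\infty$, let $\cS\subseteq[N]$ have $K\ge1$ elements, and put $\mu=K/q$. Fix $\eps>0$ and suppose that one of the following holds.
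\begin{enumerate}
\item[(a)] $\mu\to0$ and $(w-1)\ln(1/\mu)\ge(1+\eps)\max\{\ln K,\ \ln(N/K)\}$.
\item[(b)] $K\to\infty$, $\mu\to\mu_0\in(0,1)$ and $wq\ge(1+\eps)K\max\{\ln(N/K)/\psi(\mu_0),\ \ln K/\phi(\mu_0)\}$.
\end{enumerate}
Then w.h.p.\ no other set of at most $K$ items has the same outcome as $\cS$ in the random block design.
\end{lem}
\begin{proof}
A row is \emph{private} to $j\in\cS$ if $j$ is the only member of $\cS$ in it. For $\ell\geq1$, an \emph{$\ell$-swap} is a pair of $\ell$-sets $\cA\subseteq\cS$ and $\cB\subseteq[N]\setminus\cS$ such that $(\cS\setminus\cA)\cup\cB$ has the same outcome as $\cS$. Suppose that $\cS'\ne\cS$ has this outcome and $|\cS'|\le K$. If $\cS'\subset\cS$, then some member of $\cS$ has no private row. Otherwise, enlarging $\cS'$ to size $K$ with members of $\cS$ gives a swap. It suffices to rule out these two events.

Condition on the columns of $\cS$, and fix $\cA$ and $\cB$. Let $u_b$ be the number of rows of block $b$ that meet $\cA$ but not $\cS\setminus\cA$. In a swap, $u_b$ members of $\cB$ must hit these rows, and the others must land among the at most $K$ positive rows of the block. This has probability at most $(\ell/q)^{u_b}\mu^{\ell-u_b}=\mu^\ell(\ell/K)^{u_b}$. If every member of $\cS$ has at least $r$ private rows, then $\sum_bu_b\ge r\ell$. The conditional expected number of $\ell$-swaps is then at most
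\begin{equation}\label{eq:swaps}
\binom K\ell\binom N\ell\mu^{\ell w}\Big(\frac\ell K\Big)^{r\ell}\le\left[e^2\,\frac NK\,\mu^w\Big(\frac\ell K\Big)^{r-2}\right]^\ell.
\end{equation}

\emph{Case (a).} Take $r=2$, and note that $w\ge2$. Some member of $\cS$ has at most one private row with probability at most $Kw\mu^{w-1}\le w\mu^{(w-1)\eps/(1+\eps)}=o(1)$. The right side of~\eqref{eq:swaps} is at most $(e^2\mu)^\ell$, whose sum over $\ell\ge1$ is $o(1)$.

\emph{Case (b), small swaps.} The hypothesis gives $w=\Omega(\ln N)$ and $w\ln(1/\rho_0)\ge(1+\eps-o(1))\ln K$, where $\rho_0=1-e^{-\mu_0}$. The row of a given $j\in\cS$ in a block fails to be private with probability $\rho_0+o(1)$, independently across blocks. So for a small enough constant $\gamma>0$, item $j$ has fewer than $r=\lceil\gamma w\rceil$ private rows with probability at most
\[
e^{wh(\gamma)}(\rho_0+o(1))^{(1-\gamma)w}\le K^{-1-\eps/2}.
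\]
Hence w.h.p.\ all members of $\cS$ have at least $r$ private rows. Choose a constant $\delta\in(0,1)$ such that $\delta^{\gamma w}\le N^{-2}$ for large $N$. For $\ell\le\delta K$, the right side of~\eqref{eq:swaps} is at most $(e^2\delta^{-2}/N)^\ell$, whose sum is $o(1)$.

\emph{Case (b), large swaps.} Let $|\cA|=\ell=\alpha K$ with $\alpha>\delta$. Let $z_b$ and $z_b'$ count the rows of block $b$ missed by $\cS\setminus\cA$ and by $\cS$, respectively. In a swap, the rows missed by $\cB$ among the former $z_b$ rows must be exactly the latter $z'_b$ rows. By symmetry, $(\cA,\cB)$ is therefore a swap with conditional probability at most $\prod_b\binom{z_b}{z_b'}^{-1}$.

Fix a small $\eta>0$. Call block $b$ \emph{typical} for $\cA$ if $z_b/q$ and $z_b'/q$ are within $\eta$ of $e^{-(1-\alpha)\mu_0}$ and $e^{-\mu_0}$, respectively. These values are within $o(1)$ of the means. By the bounded differences inequality, a block is atypical with probability at most $e^{-c_\eta K}$ for some constant $c_\eta>0$. The blocks are independent, so the probability that some $\cA$ has more than $\eta w$ atypical blocks is at most $2^K2^we^{-c_\eta K\eta w}=o(1)$.

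Assume that no such $\cA$ exists. We have $\ln\binom z{z'}\ge zh(z'/z)-\ln(q+1)$ for $z'\leq z\leq q$, and $xh(y/x)$ is uniformly continuous on $0\le y\le x\le1$. At $(x,y)=(e^{-(1-\alpha)\mu_0},e^{-\mu_0})$ its value is $e^{-(1-\alpha)\mu_0}\psi(\alpha\mu_0)$, which is at least $\alpha\psi(\mu_0)$ by Lemma~\ref{lem:calc}(ii). Put $\xi=\delta\eps\psi(\mu_0)/(2+2\eps)$. For $\eta$ small and $N$ large, we obtain
\[
\sum_b\ln\binom{z_b}{z_b'}\ge wq\,(\alpha\psi(\mu_0)-\xi)
\]
for all $\cA$. The number of pairs $(\cA,\cB)$ is at most
\[
2^K(eN/\ell)^\ell\le(2e/\delta)^K(N/K)^{\alpha K}\le(2e/\delta)^Ke^{\alpha wq\psi(\mu_0)/(1+\eps)}.
\]
So the conditional expected number of $\ell$-swaps is at most $(2e/\delta)^Ke^{-\xi wq}$. This is $o(1/K)$, because $q\ge K$ and $w\to\infty$. Summing over $\ell$ completes the proof.
\end{proof}

\begin{thm}\label{thm:avgub}
Suppose that $k+d\to\infty$ and $T=o(n)$. For every fixed $\eps>0$ there is a $d$-runlength scheme with at most $(1+\eps)T+d$ tests that succeeds with probability $1-o(1)$.
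\end{thm}
\begin{proof}
It suffices to use $(1+O(\eps))T+d$ tests for small $\eps$. The decoder returns a smallest set of items with the observed outcome.

If $\nu_0=0$, take a random block design with $q=\lceil\eps d\rceil$ and $w=\lceil(1+\eps)T/d\rceil+1$, and put $d$ zero rows between consecutive blocks. By~\eqref{eq:Tsmall}, Lemma~\ref{lem:block}(a) applies with $\eps/2$ in place of $\eps$. The number of tests is $wq+(w-1)d\le(w-1)(d+2q)$. This is at most $(1+O(\eps))T+d$, since $d\le(1+o(1))T$.

If $\nu_0>0$, let $m=\lceil1/\eps\rceil+1$, take $q$ from~\eqref{eq:q}, and use $w=\lceil(1+\eps)\nu T/k\rceil$ rounds. Split the items into $m$ classes of sizes $N\sim n/m$. Class $c$ stays in phase $c$ throughout and uses a random block design on the $w$ blocks of that phase. The matrix is $d$-runlength, and it has $mqw\sim(1+\eps)\frac m{m-1}T$ rows.

W.h.p.\ every class contains $K\sim k/m$ defectives. For such $K$ we have $K/q\to\mu_0=(1-1/m)\nu_0$, $\ln K\sim\ln k$ and $\ln(N/K)\sim\ln(n/k)$. Lemma~\ref{lem:calc} gives $\phi(\mu_0)\ge(1-1/m)\phi(\nu_0)$ and $\psi(\mu_0)\ge(1-1/m)\psi(\nu_0)$. Hence
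\[
K\max\left\{\frac{\ln(N/K)}{\psi(\mu_0)},\frac{\ln K}{\phi(\mu_0)}\right\}\le\frac{(1+o(1))T}{m-1},\qquad\text{while}\qquad wq\ge\frac{(1+\eps)T}{m-1}.
\]
So Lemma~\ref{lem:block}(b) applies to each of the $m$ classes, again with $\eps/2$. The classes use disjoint rows, so w.h.p.\ $\cS$ is the unique smallest set with its outcome.
\end{proof}

\section{Lower Bounds for Runlength-Constrained Schemes}\label{sec:lb}

\subsection{Zero-Error Setting}

The lower bound in~\cite{AMPR20} uses only the column weights. To match Theorem~\ref{thm:ag} we must use the runlength constraint itself. Let $\lambda>1$ solve $\lambda^{-1}+\lambda^{-(d+1)}=1$. Then $C_d=\ln\lambda$ is the Shannon capacity of $d$-runlength sequences. We split the rows into $k$ intervals, as in the standard bound for frameproof codes~\cite{SSW}.

\begin{thm}\label{thm:zelb}
For all $n$, $k$ and $d$,
\[
D(n,k,d)\ge\frac{k\ln(n/k)}{C_d}-k(d+1).
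\]
Moreover, $dC_d=\ln d-\ln\ln d+o(1)$ as $d\to\infty$.
\end{thm}
\begin{proof}
A $d$-runlength word of length $s$, followed by $d$ zeros, is a concatenation of pieces $0$ and $10^d$. A source that emits these pieces independently with probabilities $\lambda^{-1}$ and $\lambda^{-(d+1)}$ begins with that concatenation with probability $\lambda^{-(s+d)}$. These events are disjoint, so there are at most $\lambda^{s+d}$ such words.

Split the $t$ rows of a $d$-runlength $k$-disjunct matrix into $k$ intervals of length at most $t/k+1$. Every column has an interval on which it differs from all other columns. Otherwise, choosing for each interval another column that agrees with it there would cover it with at most $k$ columns. Thus $n\le k\lambda^{t/k+1+d}$, which is the claimed bound.

Finally, $C_d\to0$ as $d\to\infty$, and $y=(d+1)C_d$ satisfies $y=-\ln(1-e^{-C_d})=\ln(d+1)-\ln y+o(1)$. Hence $y=\ln d-\ln\ln d+o(1)$.
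\end{proof}

Under the hypothesis of Theorem~\ref{thm:ag} we have $k\le d$, so $k\ln k/C_d=O(kd)$. Together, the two theorems prove~\eqref{eq:zesharp}.

\subsection{Average-Case Setting}

The two terms in~\eqref{eq:T} come from two obstructions. There may be too few likely outcomes, or some defective may be hidden by the others. For the second we follow the positive correlation method of~\cite{MT,Ald,CGHL2}, including the removal of large tests and heavy items from~\cite{CGHL2}. We expose the defectives in two rounds, as in~\cite{Geb}. The weight constraint enters through the concave function $\Phi$. A variance bound replaces the selection of mutually distant items and the reduction to $k$ close to $n$ that are used in~\cite{CGHL2}.

A \emph{$p$-random set} $\cR$ contains each item independently with probability $p$. For such a set, the Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
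\Var f(\cR)\le\E\sum_{i\in\cR}\big(f(\cR)-f(\cR\setminus\{i\})\big)^2.
\end{equation}
Given its size, $\cR$ is uniform. So it can be coupled with $\cS$ in such a way that the smaller of the two sets is contained in the larger.

\begin{thm}\label{thm:avglb}
Suppose that $k+d\to\infty$ and $T=o(n)$, and fix $\eps\in(0,1)$. Every $d$-runlength scheme with at most
\[
\max\{(1-\eps)T-d,\ (1-\eps)T/2\}
\]
tests succeeds with probability $o(1)$.
\end{thm}
\begin{proof}
By averaging, we may assume that the matrix and the decoder are deterministic. The decoder is then correct for at most one $k$-set per outcome. Hence it suffices to show that w.h.p.\ the outcome of $\cS$ lies in a fixed family of $o\big(\binom nk\big)$ vectors.

Let $t_0$ be the number of tests. If $t_0\le d$, every column has weight at most $1$. The number of outcomes is then at most $\binom{t_0+k}k\le\big(\frac{t_0+k}n\big)^k\binom nk$, and we are done. If $t_0>d$, the hypothesis gives $t_0+d\le(1-\eps)T$. Append zero rows to reach $t=\lfloor(1-\eps)T\rfloor$ rows. Every column has weight at most
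\[
\frac{t_0+d}{d+1}\le w:=\frac t{d+1}.
\]

\emph{Case 1: $T=k\ln(n/k)/\psi(\nu)$.} If $\nu=\ln2$, there are at most $2^t\le(n/k)^{(1-\eps)k}$ outcomes, which suffices. So let $\nu=k/d<\ln 2$. We claim that w.h.p.\ the number $Y(\cS)$ of positive tests is at most $(1+o(1))\rho t$.

If $\nu_0=0$, this holds because $Y(\cS)\le kw\le\nu t$ and $\nu\sim\rho$. If $\nu_0>0$, then $k\to\infty$. Let $\cR$ be $p$-random with $p=(1+k^{-1/3})k/n$, so that $\cS\subseteq\cR$ w.h.p. The average size of a test is at most $n/d$, so concavity gives
\[
\E Y(\cR)\le t\big(1-(1-p)^{n/d}\big)=(1+o(1))\rho t.
\]
By~\eqref{eq:ES}, $\Var Y(\cR)\le npw^2=O(t^2/k)$. Chebyshev's inequality proves the claim.

Since $\rho\le1/2$ and $h(\rho)=\psi(\nu)$, the number of vectors of weight at most $(1+o(1))\rho t$ is at most
\[
e^{(1+o(1))t\psi(\nu)}\le(n/k)^{(1-\eps+o(1))k}=o\left(\binom nk\right).
\]

\emph{Case 2: $T=k\ln k/\phi(\nu)$.} By Lemma~\ref{lem:calc}(iii), $\psi/\phi$ is bounded on $(0,\ln2]$. Hence $\ln n=O(\ln k)$ in this case. Call a set \emph{redundant} if one of its members can be removed without changing the outcome. Redundant $k$-sets have at most $\binom n{k-1}=o\big(\binom nk\big)$ distinct outcomes, so it suffices to show that $\cS$ is redundant w.h.p.

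Let $\cR_1$ and $\cR_2$ be independent $p_1$-random and $p_2$-random sets, where
\[
p_1=\Big(1-\frac2{\ln k}\Big)\frac kn,\qquad p_2=\frac k{n\ln k}.
\]
W.h.p.\ $|\cR_1\cup\cR_2|\le k$, and supersets of redundant sets are redundant. It is therefore enough to show that $\cR_1\cup\cR_2$ is redundant w.h.p.

\emph{Pruning.} Call a test \emph{small} if it has at most $\Gamma=(n/k)\ln^2n$ items. By the Chernoff bound and $t\le n$, w.h.p.\ every test that is not small contains two members of $\cR_1$. Call an item \emph{light} if it lies in at most $W=\ln^4n$ small tests. All but $o(n)$ items are light. Indeed, if $\nu=\ln2$, at most $t\Gamma/W=O(n/\ln n)$ items are not light. If $\nu<\ln2$, then $w\le T/d=\ln k/\ln(1/\rho)\le W$, and all items are light.

For a small test $a$, let $r_a$ be its number of light items, and set $r_a=0$ for the other tests. Put $r=\sqrt{n/t}\to\infty$. Let $\cU$ be the set of light items all of whose small tests have $r_a>r$. This excludes at most $rt=o(n)$ light items, so $|\cU|\sim n$. For $j\in\cU$, let $E_j$ be the event that every small test containing $j$ contains a light member of $\cR_1\setminus\{j\}$. Let $Z=Z(\cR_1)$ be the number of events $E_j$ that occur.

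\emph{The mean of $Z$.} Put $p'=(1-1/r)p_1$. By the Harris inequality,
\[
\Prob\{E_j\}\ge\prod_{a\ni j,\ a\text{ small}}\big(1-(1-p_1)^{r_a-1}\big)\ge\prod_{a\ni j,\ a\text{ small}}\big(1-e^{-p'r_a}\big).
\]
We have $\sum_ar_a\le nw$ and $p'n\le k$. Lemma~\ref{lem:calc}(i) now gives
\[
\sum_{j\in\cU}\ln\frac1{\Prob\{E_j\}}\le\frac1{p'}\sum_{a=1}^t\phi(p'r_a)\le\frac t{p'}\,\Phi\Big(\frac k{d+1}\Big)\le\frac{t\phi(\nu)}{p'}\le(1-\eps+o(1))\,n\ln k.
\]
By Jensen's inequality, $\E Z\ge nk^{-1+\eps-o(1)}$.

\emph{The variance of $Z$.} For $i\in\cR_1$, let $\Delta_i=Z(\cR_1)-Z(\cR_1\setminus\{i\})\ge0$. This is zero unless $i$ is light, and a light item shares small tests with at most $W\Gamma$ items. So $\Delta_i\le W\Gamma$. Next, an event $E_j$ that occurs is certified by at most $W$ members of $\cR_1$, one per small test, and removing any other member leaves it intact. So $\sum_{i\in\cR_1}\Delta_i\le WZ$. By~\eqref{eq:ES}, $\Var Z\le W^2\Gamma\,\E Z$. Since $W^2\Gamma=nk^{-1+o(1)}$, we get
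\[
\frac{\Var Z}{(\E Z)^2}\le k^{-\eps+o(1)}.
\]
Thus $Z\ge\E Z/2$ w.h.p.

\emph{The second round.} Given such an $\cR_1$, the set $\cR_2$ misses all items counted by $Z$ with probability at most $e^{-p_2Z}\le\exp(-k^{\eps-o(1)})$. So w.h.p.\ $E_j$ occurs for some $j\in\cR_2\cap\cU$, and every test that is not small has two members of $\cR_1$. Then every test containing $j$ meets $\cR_1\setminus\{j\}$, and $\cR_1\cup\cR_2$ is redundant.
\end{proof}

Both $\phi$ and $\psi$ are strictly increasing on $(0,\ln2]$. Hence $T(n,k,d)\sim T(n,k,0)$ exactly when $d\le(1+o(1))k/\ln2$. With Theorems~\ref{thm:avgub} and~\ref{thm:avglb}, this gives the criterion for the constraint to be free that was stated in Section~\ref{sec:intro}.

\section{Runlength Constraints versus Weight Constraints}\label{sec:weight}

It was observed in~\cite{AMPR20} that, up to logarithmic factors, a runlength constraint costs no more than the column weight bound $t/(d+1)$. For disjunct matrices we can now make this comparison more precise in both directions.

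First, the two constraints differ at second order. In the proof of Theorem~\ref{thm:ag}, take $q=p^2\in[d/4,d]$ instead, and pad each block only to length $d+1$. Under the same hypotheses this gives a $k$-disjunct matrix with column weight $t/(d+1)$ and
\[
t\le\frac{kd\ln n}{\ln d-O(1)}+O(kd).
\]
If also $\ln n\ge\ln^2d$, then by~\eqref{eq:zesharp} the runlength constraint needs more rows by a factor of at least $1+(\ln\ln d-O(1))/\ln d$.

Second, the two constraints never differ by more than a constant factor. Let $D_w(n,k)$ be the least number of rows of a $k$-disjunct matrix with $n$ columns of weight at most $w$. The proof below uses the two-choice matching argument familiar from cuckoo hashing~\cite{PR}.

\begin{thm}\label{thm:equiv}
For all $n$, $k$ and $d$, the quantity $D^*=\min_{w\ge1}\{D_w(n,k)+(w-1)d\}$ satisfies
\[
D^*/2\le D(n,k,d)\le30D^*.
\]
\end{thm}
\begin{proof}
A $d$-runlength $k$-disjunct matrix with $t$ rows and largest column weight $w$ has $t\ge D_w(n,k)$ and $t\ge(w-1)d$. This proves the lower bound.

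For the upper bound, let $M$ be a $k$-disjunct $t\times n$ matrix with column weights at most $w$. If $w=1$, it is already $d$-runlength, so let $w\ge2$. The block-diagonal matrix $M'$ formed from two copies of $M$ is $k$-disjunct, with $2t$ rows and $2n$ columns of weight at most $w$. Take $B=15w$ bins, and let every row of $M'$ choose two bins uniformly and independently. Call a column \emph{good} if the rows in its support can be assigned to distinct bins, each row to a bin that it chose.

By Hall's theorem, a column that is not good has $s\ge2$ rows whose $2s$ choices all lie in fewer than $s$ bins. The probability of this is at most
\[
\sum_{s=2}^w\binom ws\binom Bs\Big(\frac sB\Big)^{2s}\le\sum_{s\ge2}\Big(\frac{e^2w}B\Big)^s<\frac12.
\]
So for some choice of bins there are $n$ good columns, and we keep only these. Make two copies of each row, one for each of its choices. Each $1$ of a retained column is written in just one copy, lying in the bin assigned to it. List the bins one after another, with $d$ zero rows between them.

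Every column has at most one $1$ per bin, so the new matrix is $d$-runlength. If a row of $M'$ contains an item and avoids $k$ given others, then so does one of its copies. Hence the new matrix is $k$-disjunct. It has at most $4t+15wd\le30(t+(w-1)d)$ rows.
\end{proof}

It remains open to determine the order of $D(n,k,d)$ for $d\le k^{1+o(1)}$ and large $n$. In the average case, we leave open the leading constant when $k$ and $d$ are both bounded, and whether the threshold $T$ can be attained for all $d$ with a polynomial-time decoder.

\end{document}
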